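\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
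\newcommand{\DC}{\mathcal{D}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\hG}{\widehat{G}}

\begin{document}

\title{Compact chain control sets of affine systems on Lie groups and homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study affine control systems with compact convex control range on $G/L$, where $G$ is a connected Lie group and $L$ is a closed subgroup that is relatively compact modulo the radical. These spaces include all connected Lie groups and all solvmanifolds. We give a necessary and sufficient condition for the existence of a compact chain control set. When such a set exists, it is the union of the bounded trajectories, and it is the only chain control set for any metric induced by a right-invariant metric of $G$, and also for left-invariant metrics when $L$ is trivial. For linear systems on $G$, the condition reduces to the compactness of the central subgroup.
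\end{abstract}

\section{Introduction}

Linear control systems on Lie groups go back to Markus \cite{Markus} and to Ayala and Tirao \cite{AT}. Their drift generates a flow of automorphisms, and the controls act by translations. Two enlargements of this class are natural. In an {\it affine} system \cite{ADF} the controls also act through automorphisms, as they do in a bilinear system. One may also pass to homogeneous spaces, where, by Jouan's theorem \cite{Jouan}, one finds the transitive systems whose vector fields are complete and generate a finite-dimensional Lie algebra.

Da Silva \cite{DS} proved that a linear system on a connected Lie group whose central subgroup $G^0$ is compact has a unique chain control set, and that this set is compact. The converse follows from the chain transitivity of $G^0$, proved by Da Silva and Pariapaza Mamani \cite{DP}. On $\R^n$, the chain control set of any linear system was determined in \cite{CSV}. Colonius and Santana \cite{CS} treated the affine systems on $\R^n$ that are split or have a uniformly hyperbolic linear part. In general, an affine system can have several chain control sets, even on the real line (Remark \ref{examples}).

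Here we extend the theorem of \cite{DS}, together with its converse, to both enlargements at once. The state space is $G/L$, where $L$ is a closed subgroup with relatively compact image in the quotient of $G$ by its radical. Thus $G$ is arbitrary if $L$ is compact, and $L$ is arbitrary if $G$ is solvable. The control range is compact and convex, and no equilibrium or rank condition is assumed. Theorem \ref{main} shows that the following statements are equivalent:
\begin{itemize}
\item for some metric, there is a compact chain control set;
\item for every adapted metric (Definition \ref{adapted}; on $G$ this includes the left- and the right-invariant ones), there is exactly one chain control set, and it is compact;
\item for each control, the initial states of the bounded trajectories form a nonempty bounded set;
\item $G/\overline{NL}$ is compact, where $N$ is the nilradical, and finitely many explicit bilinear systems have no nonzero bounded solution.
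\end{itemize}
On $\R^n$, the sufficiency of the last condition is the hyperbolic case of \cite{CS}. To our knowledge, its necessity is new even there. If the derivations of the system generate a solvable Lie algebra, as they do for linear systems, the last condition becomes an eigenvalue test. If the rank condition holds, a compact chain control set is the closure of the only control set with nonempty interior. This extends a result of Ayala and Da Silva \cite{AD} on the bounded orbits of linear systems.

The decomposition of $G$ induced by the drift, on which \cite{DS} relies, is not preserved by an affine system. We replace it with a tower of invariant affine bundles. As in \cite{DS}, chains are then bounded one nilpotent layer at a time, and hyperbolicity comes from Selgrade's theorem \cite{Sel}. For the necessity, we show that any failure of the last condition allows every compact chain transitive set to be enlarged.

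Section 2 constructs the tower, introduces affine systems and collects the facts on flows that we need. Section 3 proves first the sufficiency of our condition and then its necessity. Its last subsection contains the main theorem, its consequences and some examples.

\subsection*{Notations}

Throughout, $G$ is a connected Lie group with identity $e$, radical $R$ and nilradical $N$, and Gothic letters denote the corresponding Lie algebras. A set is {\it bounded} if it is relatively compact. Orbits and trajectories are defined on all of $\R$, and metrics always induce the given topology.

Every derivation of $\fg$ maps $\fr$ into $\fn$. Hence $\fg/\fn=(\fr/\fn)\oplus\fs$, with $\fr/\fn$ central and $\fs$ semisimple. The identity component of $\mathrm{Aut}(G)$ acts trivially on the first summand, and through the adjoint group $\mathrm{Int}(\fs)$ on the second.

\section{Preliminaries}

We fix a closed subgroup $L\subset G$, write $M=G/L$ and $o=eL$, and assume from now on that
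\begin{equation}
\overline{RL}/R\ \mbox{ is compact.}\tag{H}
\end{equation}

\subsection{Fibrations preserved by affine vector fields}

A vector field $\XC$ on $G$ is {\it linear} if its flow $\{\varphi_t\}$ consists of automorphisms. In this case $(d\varphi_t)_e=\mathrm{e}^{t\DC}$ for a derivation $\DC$. The {\it central subgroup} $G^0$ of $\XC$ is the connected subgroup whose Lie algebra $\fg^0$ is the sum of the real generalized eigenspaces of $\DC$ for the eigenvalues with zero real part.

An {\it affine vector field} on $M$ is the projection of a sum $\XC+Y$, where $Y\in\fg$ is right-invariant and $\XC$ is linear with a flow preserving $L$. Let $A$ be the identity component of $\{\alpha\in\mathrm{Aut}(G):\alpha(L)=L\}$. The group $\hG=G\rtimes A$ acts on $M$ by
$$(a,\alpha)\,gL=a\alpha(g)L,$$
and the affine vector fields are the infinitesimal generators of this action. The same formula defines an action on the quotient of $G$ by any closed $A$-invariant subgroup.

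The orbits of $N$ in $M$ need not be closed or simply connected. We repair this with a variant of the syndetic hull construction of \cite{FG,Witte}. It uses the following classical facts (see \cite{Borel}, \cite[Chapter I, \S 7]{Bou}, \cite[Preliminaries and Chapter II]{Rag} and \cite{Tits}).
\begin{itemize}
\item A Lie algebra has a faithful representation in which its nilradical acts nilpotently (Ado).
\item A real algebraic group is the semi-direct product of its unipotent radical and a reductive algebraic subgroup. Its product with an algebraic group that it normalizes is closed. A connected linear Lie group and its Zariski closure have the same derived Lie algebra (Chevalley).
\item A unipotent Lie subgroup of $\mathrm{GL}_n(\R)$ is algebraic if and only if it is connected. It is then simply connected, and its Zariski dense subgroups are cocompact (Malcev).
\item Closed subgroups of solvable-by-compact groups are amenable. A real linear group that is amenable as a discrete group is virtually solvable (Tits).
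\end{itemize}

\begin{lemma}
\label{hull}
Let $G_1$ be a connected, simply connected Lie group with compact Levi subgroups, $L_1$ a closed subgroup and $N'$ a connected nilpotent normal subgroup. There is a closed subgroup $L_2\supset L_1$ such that $L_2/L_1$ is compact, $N'L_2$ is closed and $N'\cap L_2$ is connected.
\end{lemma}

\begin{proof}
Let $N_1\supset N'$ be the nilradical of $G_1$. Then $G_1/N_1$ is the product of some $\R^q$ and a compact group. Let $\pi:G_1\to\R^q$ be the projection. If a sequence $\pi(g_j)$ is bounded, then
\begin{equation}
\label{split}
g_j=s_jn_j,\qquad (s_j)\mbox{ bounded},\quad n_j\in N_1.
\end{equation}
Let $\rho$ be the direct sum of a representation of $G_1$ given by Ado's theorem and of a faithful unipotent representation of $\R^q$ composed with $\pi$. It maps $N_1$ isomorphically onto a unipotent algebraic group. By (\ref{split}), $\rho$ is a proper map into the general linear group.

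Let $H$ be the Zariski closure of $\Lambda=\rho(L_1)$, and put $L_2=\rho^{-1}(H)$. Since $H$ normalizes $\rho(N')$, the set $N'L_2=\rho^{-1}(\rho(N')H)$ is closed. The group $N'\cap L_2\cong\rho(N')\cap H$ is unipotent and algebraic, hence connected. Write $H=U\rtimes J$, with $U$ the unipotent radical and $J$ reductive. The compactness of $L_2/L_1$ follows from the next two claims.

\medskip
{\bf Claim 1:} The map $g\in L_2\mapsto\rho(g)J\in H/J$ is proper.

Suppose that $\rho(g_j)=w_jh_j$, with $w_j\in U$ bounded and $h_j\in J$. The second block of $\rho$ gives an algebraic homomorphism from $H$ to the unipotent group $\R^q$, which must be trivial on $J$. So $\pi(g_j)$ is bounded and (\ref{split}) applies. As $H\cap\rho(N_1)\subset U$, the projection $H\to J$ extends to a continuous homomorphism on the closed group $H\rho(N_1)$ that is trivial on $\rho(N_1)$. It sends $\rho(s_j)$ to $h_j$. Hence $(h_j)$ is bounded, and so is $(g_j)$.

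\medskip
{\bf Claim 2:} $H=\Lambda KJ$ for some compact set $K$.

The group $\Lambda$ is closed and amenable. Let $\Lambda_0$ be its identity component and $H'$ the Zariski closure of $\Lambda_0$, which is normal in $H$. The image of $\Lambda$ in the linear group $H/H'$ is Zariski dense, and it is a quotient of the discrete amenable group $\Lambda/\Lambda_0$. By Tits' theorem, $\fh/\fh'$ is solvable. By Chevalley's theorem, $\Lambda$ therefore contains a connected semisimple Levi subgroup $S$ of the identity component $H_0$ of $H$.

Let $Q=U\rtimes(Q\cap J)$ be the radical of $H_0$, and put $\Gamma=\Lambda\cap Q$. Then $S\Gamma=\Lambda\cap H_0$ has finite index in $\Lambda$, so $\Gamma$ is Zariski dense in $Q$. Thus $[\Gamma,\Gamma]$ is Zariski dense, and hence cocompact, in $[Q,Q]\subset U$. Moreover, the image of $\Gamma$ spans the vector group $Q/([Q,Q](Q\cap J))$, so it is cocompact there. Together, these facts give $Q=\Gamma K(Q\cap J)$ with $K$ compact. Since $H=QJ$, the claim follows.
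\end{proof}

Define
$$\fc=\{X\in\fn:\ \exp(\R X)\,o\mbox{ is bounded}\},\qquad L'=\overline{\exp(\fc)L},\qquad P=\overline{NL}.$$

\begin{proposition}
\label{Lprime}
The set $\fc$ is a subalgebra invariant under $\Ad(L)$ and $A$, and $L'$ is an $A$-invariant subgroup. Moreover, $L'/L$ is compact and connected, $NL'=P$, and $\{X\in\fn:\exp X\in L'\}=\fc$.
\end{proposition}

\begin{proof}
Let $G_1$ be the universal cover of the identity component of $\overline{RL}$. By (H), its Levi subgroups are compact. It acts transitively on the closed connected submanifold $\overline{RL}/L=\overline{Ro}$ of $M$. Apply Lemma \ref{hull} to the stabilizer $L_1$ of $o$ and to the connected subgroup $N'\subset G_1$ with Lie algebra $\fn$, and write $N'\cap L_2=\exp\fc'$. The map $\overline{Ro}=G_1/L_1\to G_1/L_2$ is proper. The orbit $N'L_2/L_2$ is closed, hence homeomorphic to $N'/\exp\fc'$.

It follows that $X\in\fc$ if and only if $\exp(\R X)$ has bounded image in $N'/\exp\fc'$. This is equivalent to $X\in\fc'$. Indeed, $\fc'$ is joined to $\fn$ by a sequence of subalgebras $\fh_j$, each an ideal of codimension one in the next. If $X\in\fh_{j+1}\setminus\fh_j$, the image of $\exp(\R X)$ in $N'/\exp\fh_j$ is a closed copy of $\R$. Thus $\fc=\fc'$.

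The invariance of $\fc$ is clear from its definition, so $L'$ is an $A$-invariant group. The set $L'o=\overline{\exp(\fc)o}$ is connected and lies in the compact set $L_2o$. If $X\in\fn$ and $\exp X\in L'$, then $\exp(X)o\in L_2o$. So the exponential of $X$ in $G_1$ belongs to $L_2$, and $X\in\fc$.

Finally, let $n_jx_j\to x$, with $n_j\in N'$ and $x_j\in L'o$. Then $n_jL_2$ converges, so $n_j=s_jc_j$ with $(s_j)$ bounded in $N'$ and $c_j\in\exp\fc$. The points $c_jx_j$ lie in the compact set $L'o$, whence $x\in NL'o$. Therefore $NL'$ is closed, and it equals $P$.
\end{proof}

The group $\hG$ acts on $\fn$ by $(a,\alpha)X=\Ad(a)(d\alpha)_eX$. Fix a composition series
$$\fn=\fn_1\supset\fn_2\supset\cdots\supset\fn_{k+1}=\{0\}$$
of this representation. The normal subgroup $N$ acts unipotently, hence trivially, on each irreducible factor $W_i=\fn_i/\fn_{i+1}$. Let $C_i$ be the image of $\fc\cap\fn_i$ in $W_i$, which is invariant under $P$ and $A$, and put
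$$V_i=W_i/C_i\cong(\fn_i+\fc)/(\fn_{i+1}+\fc).$$

By Proposition \ref{Lprime}, $P/L'\cong N'/\exp\fc$, where $N'$ is the simply connected group with Lie algebra $\fn$. Connected Lie subgroups of $N'$ are closed, so the groups $\exp(\fn_{i+1})L'$ are closed in $G$. With $M_i=G/\exp(\fn_{i+1})L'$, we obtain $\hG$-equivariant fiber bundles
$$M\longrightarrow M_k=G/L'\longrightarrow M_{k-1}\longrightarrow\cdots\longrightarrow M_0=G/P=:B.$$
The first one has compact connected fibers.

For $i\geq1$, the vector group $W_i$ acts on $M_i$ through the exponential map. Its orbits are the fibers of $M_i\to M_{i-1}$, and the stabilizer of a point over $gP$ is $\Ad(g)C_i$. Let $\VC_i\to B$ be the vector bundle with fiber $W_i/\Ad(g)C_i$ over $gP$. Then $M_i\to M_{i-1}$ is an affine bundle modeled on the pullback of $\VC_i$. The group $\hG$ acts linearly on $\VC_i$, and
\begin{equation}
\label{affine}
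\gamma(x+v)=\gamma x+\gamma v
\end{equation}
whenever $\gamma\in\hG$, and $x\in M_i$ and $v\in\VC_i$ lie over the same point of $B$. We also put
$$\chi_i(g)=\bigl|\det\bigl(\Ad(g)|_{W_i}\bigr)\bigr|^{1/\dim W_i},\qquad \lambda_i(Y)=\log\chi_i(\exp Y).$$
The character $\chi_i$ is $A$-invariant and trivial on $N$. Note that, by (H), the compactness of $B$ implies that of $G/R$.

\subsection{Affine control systems}

Let $\Omega\subset\R^m$ be nonempty, compact and convex, and let $\UC$ be the set of measurable functions $\R\to\Omega$ with the weak$^*$ topology. It is compact and metrizable, and the shift $\theta_tu=u(\cdot+t)$ is a continuous chain transitive flow on it \cite[Chapter 4]{CK}. An {\it affine control system} on $M$ is a family of equations
\begin{equation}
\dot x(t)=F_0(x(t))+\sum_{j=1}^mu_j(t)F_j(x(t)),\qquad u\in\UC,\tag{$\Sigma$}
\end{equation}
where each $F_j$ is an affine vector field, say the projection of $\XC_j+Y_j$. Let $\DC_j$ be the derivation of $\XC_j$. For $w\in\Omega$ we write $F_w=F_0+\sum_jw_jF_j$, and likewise $\XC_w$, $Y_w$ and $\DC_w$. The system is {\it linear} if $Y_0=0$ and $\XC_1=\cdots=\XC_m=0$.

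The solutions are $\phi(t,x,u)=\gamma(t,u)x$, where $\gamma(t,u)=(a(t,u),\varphi_{t,u})$ solves the corresponding right-invariant system on $\hG$ and starts at the identity. The map $\gamma$ is continuous on $\R\times\UC$, and $\gamma(t+s,u)=\gamma(t,\theta_su)\gamma(s,u)$. The differential $\Phi(t,u)=(d\varphi_{t,u})_e$ solves $\dot\Phi=\DC_{u(t)}\Phi$. For any space $X$ on which $\hG$ acts, we endow $\UC\times X$ with the {\it control flow}
$$\Theta_t(u,x)=(\theta_tu,\gamma(t,u)x).$$
Finally, we put
$$E(u)=\{x\in M:\ \phi(\R,x,u)\mbox{ is bounded}\},\qquad E=\bigcup_{u\in\UC}E(u).$$

Let $d$ be a metric on $M$. A {\it controlled $(\varepsilon,\tau)$-chain} from $x$ to $y$ consists of points $x=x_0,\ldots,x_n=y$ with $n\geq1$, controls $u_j$ and times $T_j\geq\tau$ such that $d(\phi(T_j,x_j,u_j),x_{j+1})<\varepsilon$ for $0\leq j<n$.

\begin{definition}
\label{ccs}
A chain control set for $d$ is a nonempty subset of $M$ that is maximal with the following properties:
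\begin{itemize}
\item[(i)] each of its points lies on a trajectory contained in it;
\item[(ii)] for all $\varepsilon,\tau>0$, there is a controlled $(\varepsilon,\tau)$-chain from any of its points to any of its points.
\end{itemize}
\end{definition}

Both properties pass to unions of sets with a common point. Hence a nonempty set satisfying them lies in a chain control set, and it is contained in every chain control set that it meets.

\begin{definition}
\label{adapted}
The metric $d$ is adapted if, for every neighborhood $O$ of the identity in $\hG$, there is $\varepsilon>0$ such that $d(x,y)<\varepsilon$ implies $y\in Ox$.
\end{definition}

\begin{remark}
\label{metrics}
If $d_G$ is a right-invariant metric on $G$, then $d(gL,hL)=\inf_{l\in L}d_G(gl,h)$ is adapted. If $L=\{e\}$, left-invariant metrics are adapted as well, because $xg=g(g^{-1}xg)$ and $A$ contains the inner automorphisms.
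\end{remark}

Our criterion involves the bilinear systems
\begin{equation}
\dot v=\DC_{u(t)}v+\lambda_i(Y_{u(t)})\,v,\qquad v\in V_i,\tag{$\Sigma_i$}
\end{equation}
for $i=1,\ldots,k$. They describe the growth of the orbits in $\VC_i$.

\begin{lemma}
\label{norm}
Assume that $B$ is compact, and let $(u,b)\in\UC\times B$. Some nonzero vector of $\VC_i$ over $(u,b)$ has a bounded orbit if and only if $\Sigma_i$ has a nonzero bounded solution for the control $u$.
\end{lemma}

\begin{proof}
As $W_i$ is irreducible, the image of the Lie algebra of $\hG$ in $\mathfrak{gl}(W_i)$ is reductive. The image of the solvable ideal $\fr$ is therefore central in it. By Schur's lemma, $R$ acts on $W_i$ by real or complex scalars. Since $G/R$ is compact, the representation $\chi_i^{-1}\Ad$ of $G$ on $W_i$ is bounded, so it preserves an inner product.

Give $V_i$ and the fibers of $\VC_i$ the quotient norms. A vector over $b=gP$ has the form $\Ad(g)v$ with $v\in V_i$, and its norm is $\chi_i(g)|v|$. Its image under $\gamma(t,u)$ is $\Ad(a(t,u)\varphi_{t,u}(g))\Phi(t,u)v$, whose norm is
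$$\chi_i(g)\,\bigl|\chi_i(a(t,u))\Phi(t,u)v\bigr|.$$
Since $(a,\alpha)\mapsto\chi_i(a)$ is a character of $\hG$, we have $\log\chi_i(a(t,u))=\int_0^t\lambda_i(Y_{u(s)})\,ds$. So the curve inside the norm is the solution of $\Sigma_i$ starting at $v$.
\end{proof}

\subsection{Chain transitive sets of flows}

By a {\it chain set} of a flow we mean a nonempty compact invariant set on which the restricted flow is chain transitive. This notion does not depend on the metric. We use the following standard facts \cite{Conley}. Minimal sets are chain sets, chain sets are connected, and their continuous equivariant images are chain sets. A chain recurrent flow on a compact connected space is chain transitive. On a compact space the chain relation is closed, so a bounded union of chain sets with a common point has a chain set as its closure.

Note also that the projection to $M$ of a chain set in $\UC\times M$ satisfies (i) and (ii) of Definition \ref{ccs}, for every metric.

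\begin{lemma}
\label{deform}
Let $\CC$ be a chain set of a flow $\Theta$, and let $z_s$, $s\in[0,r]$, be points with $z_0\in\CC$. Assume that the maps $s\mapsto\Theta_tz_s$, $t\in\R$, are equicontinuous and take values in one compact set. Then the closure of $\CC\cup\{\Theta_tz_s: t\in\R,\ s\in[0,r]\}$ is a chain set.
\end{lemma}

\begin{proof}
Given $\varepsilon,\tau>0$, take a sufficiently fine partition $s=s_0\geq\cdots\geq s_n=0$. The points $\Theta_{t+j\tau}z_{s_j}$, $j=0,\ldots,n$, form an $(\varepsilon,\tau)$-chain from $\Theta_tz_s$ to $\CC$. The points $\Theta_{t-j\tau}z_{s_j}$, $j=n,\ldots,0$, form one from $\CC$ to $\Theta_tz_s$. The closedness of the chain relation gives the result.
\end{proof}

\begin{lemma}
\label{compactfiber}
The following are chain sets:
\begin{itemize}
\item[1.] the preimage in $\UC\times M$ of a chain set in $\UC\times M_k$;
\item[2.] $\KC_0\times B$, if $\KC_0\subset\UC$ is a chain set and $B$ is compact;
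\item[3.] $\KC_0\times\UC$ with the product flow, if $\KC_0\subset\UC$ is a chain set.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p:X\to X'$ be a continuous, open, equivariant surjection of compact flows, with $X'$ chain transitive. For each $\varepsilon>0$ there is $\delta>0$ such that the image of every $\varepsilon$-ball contains the $\delta$-ball around the image of its center. So $(\delta,\tau)$-chains in $X'$ lift to $(\varepsilon,\tau)$-chains in $X$, with a prescribed initial point or a prescribed final point. Hence $X$ is chain transitive as soon as $p^{-1}(X_0)$ is a chain set for one minimal set $X_0\subset X'$. Item 3 follows by projecting to $\UC$ and taking a constant control as $X_0$.

In items 1 and 2, the fibers are copies of the compact connected spaces $L'/L$ and $G/P$, respectively. The group $L'\subset\overline{RL}$ is amenable by (H), and so is $G$ when $B$ is compact. Each of the two spaces thus has an invariant probability measure. By transitivity this measure has full support and is unique, so it is also $A$-invariant. Translating it gives a continuous, flow-invariant family of measures on the fibers.

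Integrate this family against an invariant probability measure on a minimal set $X_0$ of the base. The result is an invariant measure of full support on the connected set $p^{-1}(X_0)$. By Poincar\'e recurrence, $p^{-1}(X_0)$ is a chain set.
\end{proof}

A linear flow on a vector bundle over a compact metric space is {\it hyperbolic} if the bundle is the sum of two continuous invariant subbundles, uniformly exponentially contracted in positive and in negative time, respectively. Hyperbolicity passes to pullbacks. The first item below is Selgrade's theorem \cite{Sel} (see also \cite{SZ}), and the second is its standard companion.

\begin{proposition}
\label{selgrade}
For flows on bundles over a compact metric space:
\begin{itemize}
\item[1.] A linear flow with a chain transitive base and no nonzero bounded orbit is hyperbolic.
\item[2.] If an affine flow on an affine bundle has hyperbolic linear part, its points with bounded orbit form a continuous invariant section.
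\end{itemize}
\end{proposition}

\begin{proof}
For item 2, the time-one map acts affinely on the continuous sections. By hyperbolicity, $1$ is not in the spectrum of the linear part of this action, so there is a unique fixed section. It is invariant, because the maps of the flow commute. Any bounded orbit differs from it by a bounded orbit of the linear part, which must be zero.
\end{proof}

\section{The main results}

The compactness of the central subgroup will be replaced by the following condition:
\begin{equation}
\begin{array}{c}
B=G/\overline{NL}\mbox{ is compact, and none of the systems }\Sigma_1,\ldots,\Sigma_k\\
\mbox{has a nonzero solution bounded on }\R\mbox{ for any }u\in\UC.
\end{array}\tag{C}
\end{equation}

\subsection{Uniqueness of chain control sets}

For a compact invariant set $\CC\subset\UC\times M_i$, let $\CC^{\uparrow}$ be the set of points of $\UC\times M$ that lie over $\CC$ and have a bounded orbit.

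\begin{lemma}
\label{lift}
Let $\KC\subset\UC\times B$ be a chain set over which $\VC_{i+1},\ldots,\VC_k$ have no nonzero bounded orbit. Let $\CC\subset\UC\times M_i$ be a compact invariant set projecting into $\KC$. Then $\CC^\uparrow$ is the preimage of a continuous invariant section $\CC\to\UC\times M_k$. In particular, it is compact and projects onto $\CC$. If $\CC$ is a chain set, so is $\CC^\uparrow$.
\end{lemma}

\begin{proof}
By the first item of Proposition \ref{selgrade}, the bundles $\VC_{i+1},\ldots,\VC_k$ are hyperbolic over $\KC$. Apply the second item successively to $M_{i+1}\to M_i,\ldots,M_k\to M_{k-1}$. Then use the properness of $M\to M_k$ and Lemma \ref{compactfiber}.
\end{proof}

\begin{theorem}
\label{sufficient}
Assume (C). Then $E$ and all the sets $E(u)$ are nonempty and compact. For any metric, a compact chain control set must equal $E$. For any adapted metric, $E$ is the unique chain control set.
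\end{theorem}

\begin{proof}
By Lemma \ref{compactfiber}, $\UC\times B$ is a chain set. By Lemmas \ref{norm} and \ref{lift}, so is
$$(\UC\times B)^\uparrow=\{(u,x):x\in E(u)\},$$
and this set projects onto $\UC\times B$. This proves the first assertion, and shows that $E$ satisfies (i) and (ii) of Definition \ref{ccs} for every metric. By (i), a bounded chain control set is contained in $E$, so it equals $E$ by maximality. It remains to show that all chain control sets of an adapted metric are bounded.

Given a neighborhood $O$ of the identity in $\hG$, call a periodic sequence $(x_j)_{j\in\mathbb{Z}}$ in $M_i$ an {\it $O$-cycle} if
$$x_{j+1}=\beta_jx_j,\qquad\beta_j=\eta_j\gamma(T_j,u_j),\qquad \eta_j\in O,\quad T_j\in[1,2],\quad u_j\in\UC.$$
A point of a chain control set has controlled $(\varepsilon,1)$-chains to itself, and by subdivision we may take their times in $[1,2]$. If the metric is adapted, the projection of this point to $M_k$ therefore lies on an $O$-cycle for every $O$. As $M\to M_k$ is proper, the following claim completes the proof.

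\medskip
{\bf Claim:} For each $i$ there is a compact neighborhood $O$ such that the union of the $O$-cycles in $M_i$ is bounded.

This is clear for $i=0$. Assume that it holds for $i-1$ with the neighborhood $O$, and choose a continuous section $\sigma$ of the affine bundle $M_i\to M_{i-1}$. Write an $O$-cycle in $M_i$ as $x_j=\sigma(y_j)+v_j$. Then $(y_j)$ is an $O$-cycle in $M_{i-1}$, so the pairs $(\beta_j,y_j)$ stay in a fixed compact set. By (\ref{affine}),
\begin{equation}
\label{error}
|v_{j+1}-\beta_jv_j|=|\beta_j\sigma(y_j)-\sigma(\beta_jy_j)|\leq c,
\end{equation}
with $c$ independent of the cycle.

Suppose that the claim fails for $i$. Then there are neighborhoods $O_n\subset O$ shrinking to the identity and $O_n$-cycles such that, after shifting indices,
$$r_n:=\max_j|v_j^n|=|v^n_0|\longrightarrow\infty.$$
Concatenate the controls of the $n$-th cycle into one control $u^n$, with switching times $t^n_j$, where $t_0^n=0$ and $t^n_{j+1}-t^n_j=T^n_j$. The unit ball bundle of $\VC_i$ is compact. Along a diagonal subsequence we thus have $u^n\to u$, $t_j^n\to t_j$ and $v_j^n/r_n\to\xi_j$ for every $j$. Dividing (\ref{error}) by $r_n$ and passing to the limit gives
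$$\xi_j=\gamma(t_j,u)\xi_0,\qquad|\xi_j|\leq|\xi_0|=1.$$
Since $1\leq t_{j+1}-t_j\leq2$, the orbit of $(u,\xi_0)$ is bounded. By Lemma \ref{norm}, this contradicts (C).
\end{proof}

\subsection{Maximal chain sets of the control flow}

We now prove that (C) holds as soon as a single chain set cannot be enlarged. The next lemma will exclude noncompact semisimple factors.

\begin{lemma}
\label{semisimple}
Assume that $\fs$ is not compact, and let $\KC_0\subset\UC$ be nonempty, compact and invariant. There are $u\in\KC_0$ and $X\in\fs\subset\fg/\fn$ such that $t\mapsto\Phi(t,u)X$ is bounded and $s\mapsto\mathrm{e}^{s\ad X}$ is unbounded.
\end{lemma}

\begin{proof}
Let $\fs=\mathfrak{k}\oplus\mathfrak{a}\oplus\fu$ be an Iwasawa decomposition and $Q$ the corresponding minimal parabolic subgroup of $S=\mathrm{Int}(\fs)$. Fix $0\neq X_0\in\mathfrak{a}$. The group $Q$ preserves $\fu$ and the affine space $X_0+\fu$. Take a minimal set of the flow induced by $\Phi$ on the compact space $\KC_0\times S/Q$. Over this set we have an invariant vector bundle and an invariant affine bundle, whose fibers at $(u,hQ)$ are $h\fu$ and $h(X_0+\fu)$.

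If the first has a nonzero vector $X$ with bounded orbit, then $\ad X$ is nilpotent and nonzero, and we are done. Otherwise, Proposition \ref{selgrade} gives a point $X\in h(X_0+\fu)$ with bounded orbit. Then $\ad X$ has the same eigenvalues as $\ad X_0$, and one of them is real and nonzero.
\end{proof}

\begin{theorem}
\label{necessary}
If the control flow on $\UC\times M$ has a chain set $\EC$ that is maximal among chain sets with respect to inclusion, then (C) holds.
\end{theorem}

\begin{proof}
Let $\EC_i$ be the projection of $\EC$ to $\UC\times M_i$, put $\KC=\EC_0$, and let $\KC_0$ be the projection of $\EC$ to $\UC$. All of these are chain sets.

\medskip
{\bf Step 1:} No $\VC_i$ has a nonzero bounded orbit over $\KC$.

Otherwise, take the largest $i$ for which there is one, say through a vector $v\neq0$ over $(u,b)\in\KC$. Choose $(u,x)\in\EC_i$ over $(u,b)$, and let $r>0$. By (\ref{affine}), Lemma \ref{deform} applies to $z_s=(u,x+sv)$, $s\in[0,r]$. It gives a chain set $\CC$ over $\KC$ that contains $\EC_i$ and $z_r$. By Lemma \ref{lift}, $\CC^\uparrow$ is a chain set that contains $\EC$ and projects onto $\CC$. Maximality gives $\CC^\uparrow=\EC$, so $z_r\in\EC_i$. As $r$ is arbitrary, this contradicts the compactness of $\EC_i$.

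\medskip
{\bf Step 2:} There is a compact neighborhood $O$ of $\KC$ in $\UC\times B$ such that $\KC$ is the only chain set $\KC'$ with $\KC\subset\KC'\subset O$.

Suppose that some $\VC_i$ has nonzero bounded orbits over arbitrarily small neighborhoods of $\KC$. Rescale them to have supremum norm $1$, and shift time so that their initial norms are at least $1/2$. A subsequence then converges to a nonzero bounded orbit over $\KC$, contrary to Step 1. So there is a compact neighborhood $O$ over which no $\VC_i$ has such an orbit. For $\KC'$ as above, Lemma \ref{lift} shows that $(\KC')^\uparrow$ is a chain set that contains $\EC$ and projects onto $\KC'$. Hence $\KC'=\KC$.

\medskip
{\bf Step 3:} $B$ is compact and $\KC=\KC_0\times B$.

The action of $G$ on $B$ factors through $G/N$. The adjoint action of $G$ on $\fg/\fn$ factors through $G/R$, so by (H) it is bounded on $P$. Thus $B$ has a $G$-invariant Riemannian distance $d_B$.

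Let $(u,gP)\in\KC$, and let $X\in\fg/\fn$ be such that $X_t=\Phi(t,u)X$ is bounded. The points $z_s=(u,g\exp(sX)P)$ satisfy
$$\Theta_tz_s=\bigl(\theta_tu,\ g_t\exp(sX_t)P\bigr),\qquad g_t=a(t,u)\varphi_{t,u}(g).$$
The distance between $\Theta_tz_s$ and $\Theta_tz_{s'}$ is $d_B(\exp(sX_t)P,\exp(s'X_t)P)$. So there is $r>0$, depending only on $O$ and $\sup_t|X_t|$, such that the maps $s\in[0,r]\mapsto\Theta_tz_s$ are equicontinuous and take values in $O$. Lemma \ref{deform} and Step 2 give $z_s\in\KC$ for $s\in[0,r]$. Iterating, and doing the same for $-X$, we get
\begin{equation}
\label{saturated}
(u,g\exp(sX)P)\in\KC\qquad\mbox{for all }s\in\R.
\end{equation}
As $\KC$ is compact and $P$ acts boundedly on $\fg/\fn$, the operators $\mathrm{e}^{s\ad X}$, $s\in\R$, are bounded. By Lemma \ref{semisimple}, $\fs$ is compact (possibly zero). But then $\Phi$ acts on $\fg/\fn$ through a compact group, so (\ref{saturated}) holds for every $X\in\fg/\fn$. Since exponentials generate $G/N$, we obtain $\{u\}\times B\subset\KC$ for all $u\in\KC_0$.

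\medskip
{\bf Step 4:} $\KC_0=\UC$.

We use the convexity of $\UC$, which plays a similar role in Kawan's work \cite{Kawan} on uniformly hyperbolic chain control sets. For $s\in(0,1)$, the set $\KC_s=(1-s)\KC_0+s\,\UC$ contains $\KC_0$ and is a continuous equivariant image of $\KC_0\times\UC$. By Lemma \ref{compactfiber}, $\KC_s\times B$ is a chain set. For small $s$ it lies in $O$, so $\KC_s=\KC_0$ by Step 2. Given $u\in\KC_0$ and $u'\in\UC$, induction yields
$$(1-s)^nu+\bigl(1-(1-s)^n\bigr)u'\in\KC_0\qquad\mbox{for all }n\geq1.$$
Letting $n\to\infty$ gives $u'\in\KC_0$.

\medskip
We have shown that $B$ is compact and that $\KC=\UC\times B$. Condition (C) now follows from Step 1 and Lemma \ref{norm}.
\end{proof}

\subsection{Compactness of the chain control set}

We can now state the main theorem.

\begin{theorem}
\label{main}
Let $G$ be a connected Lie group and $L$ a closed subgroup satisfying (H). For an affine control system on $M=G/L$ with compact convex control range, the following are equivalent:
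\begin{itemize}
\item[(a)] for some metric on $M$, there is a compact chain control set;
\item[(b)] for every adapted metric, there is exactly one chain control set, and it is compact;
\item[(c)] for every $u\in\UC$, the set $E(u)$ is nonempty and bounded;
\item[(d)] condition (C) holds.
\end{itemize}
In this case, the chain control sets in (a) and (b) all equal the union $E$ of the bounded trajectories.
\end{theorem}

\begin{proof}
By Theorem \ref{sufficient}, (d) implies (b), (c) and the last assertion. By Remark \ref{metrics}, (b) implies (a).

Assume (a), and let $E'$ be a compact chain control set. By property (i), $\UC\times E'$ contains an orbit, and hence a minimal set $\CC$. Every chain set containing $\CC$ projects into $E'$. The closure of the union of all these chain sets is therefore a maximal chain set, and Theorem \ref{necessary} gives (d).

Assume (c), and fix $w\in\Omega$. The system with control range $\{w\}$ has a minimal set, and all its chain sets lie in the bounded set $\{w\}\times E(w)$. As before, it has a maximal chain set, so $B$ is compact by Theorem \ref{necessary}.

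Suppose that (d) fails. Take the largest $i$ such that $\Sigma_i$ has a nonzero bounded solution, say for the control $u$. Take any $x\in E(u)$, with projections $y\in M_i$ and $b\in B$. By Lemma \ref{norm}, some nonzero $v\in\VC_i$ over $(u,b)$ has a bounded orbit. Each point $(u,y+sv)$, $s\in\R$, then has a bounded orbit. Apply Lemma \ref{lift} to the closure of this orbit, with $\KC=\UC\times B$. It shows that $y+sv$ is the projection of a point of $E(u)$. Hence the part of $E(u)$ lying over $b$ is unbounded, contrary to (c).
\end{proof}

On a Lie group the criterion is simpler. Let $\T$ be the maximal compact subgroup of $N$ and $\ft$ its Lie algebra. It is a central torus of $N$, and $N/\T$ is simply connected. For $u\in\UC$, define the subgroup
$$G^b(u)=\{g\in G:\ \{\varphi_{t,u}(g):t\in\R\}\mbox{ is bounded}\}.$$

\begin{corollary}
\label{groups}
For an affine system on any connected Lie group $G$, conditions (a)--(d) do not depend on $Y_0,\ldots,Y_m$. They are equivalent to each of the following:
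\begin{itemize}
\item[(e)] $G^b(u)$ is compact for every $u\in\UC$;
\item[(f)] $G/N$ is compact, and $\dot X=\DC_{u(t)}X$ has no nonzero bounded solution in $\fn/\ft$ for any $u\in\UC$.
\end{itemize}
In this case $G^b(u)$ is a maximal compact subgroup of $G$, the set $E(u)$ is a left coset of it, and $E$ is the unique chain control set for all left-invariant and all right-invariant metrics.
\end{corollary}

\begin{proof}
Here $\fc=\ft$, $L'=\T$ and $B=G/N$. If $B$ is compact, the characters $\chi_i$ are trivial. So (C) does not involve the $Y_j$, and to prove the equivalences we may take all $Y_j=0$. Then $E(u)=G^b(u)$, so (d) implies (e) by Theorem \ref{sufficient}, and (e) implies (c).

The exponential map identifies the initial values of the bounded solutions in $\fn/\ft$ with $(G^b(u)\cap N)/\T$. Hence (d) and (e) imply (f). Conversely, suppose that $G/N$ is compact and (d) fails. The last paragraph of the previous proof, with $x=e$, shows that some $G^b(u)\cap N$ is unbounded. So (f) fails.

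Under these conditions, Lemma \ref{lift} shows that $G^b(u)$ is the preimage of a continuous section of $G/\T\to G/N$. It is therefore compact and connected, contains $\T$, and maps onto $G/N$. Any compact subgroup containing it meets $N$ in $\T$, and so equals it. Finally, for arbitrary $Y_j$ we have $\phi(t,xg,u)=\phi(t,x,u)\varphi_{t,u}(g)$. Hence $E(u)=xG^b(u)$ for every $x\in E(u)$.
\end{proof}

For a large class of systems, constant controls suffice to check the criterion.

\begin{corollary}
\label{constant}
In the setting of Theorem \ref{main}, assume that $\DC_0,\ldots,\DC_m$ generate a solvable Lie algebra. Then (a)--(d) are equivalent to each of the following:
\begin{itemize}
\item[1.] $G/\overline{NL}$ is compact and, for all $w\in\Omega$ and all $i$, the operator $\DC_w+\lambda_i(Y_w)$ on $V_i$ has no eigenvalue with zero real part;
\item[2.] for every $w\in\Omega$, the union of the bounded orbits of $F_w$ is nonempty and bounded.
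\end{itemize}
If $L=\{e\}$, they are also equivalent to the compactness of the central subgroup of $\XC_w$ for every $w\in\Omega$.
\end{corollary}

\begin{proof}
Constant controls show that (C) implies item 1. Conversely, by Lie's theorem the operators $\DC_w+\lambda_i(Y_w)$ are simultaneously upper triangular on the complexification of $V_i$. Under item 1, the real part of each diagonal entry $\mu(w)$ has constant sign and is bounded away from zero, since $\Omega$ is compact and connected. The last coordinate of a nonzero solution of $\Sigma_i$ that does not vanish identically solves $\dot z=\mu(u(t))z$, so it is unbounded. Thus item 1 implies (C). Items 1 and 2 are equivalent by Theorem \ref{main}, applied to each control range $\{w\}$.

Now let $L=\{e\}$, fix $w$, and let $G^0$ be the central subgroup of $\XC_w$. Condition (f) for the range $\{w\}$ says that $G/N$ is compact and $\fg^0\cap\fn\subset\ft$. We must show that this holds if and only if $G^0$ is compact.

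On $\fg/\fn$ we have $\DC_w=\ad X$ for some $X\in\fs$, and $\fg^0$ projects onto the centralizer of the hyperbolic Jordan part $X_h$ of $X$. If $G^0$ is compact, then $X_h$ is tangent to a compact group, so $X_h=0$. Hence $G^0$ maps onto $G/N$, which is then compact. The compactness of $G^0$ also gives $\fg^0\cap\fn\subset\ft$.

Conversely, under (f) the group $G^b(w)$ is compact, connected and invariant under the flow of $\XC_w$. The identity component of its automorphism group is compact, so its Lie algebra lies in $\fg^0$. On the other hand,
$$\dim\fg^0\leq\dim G/N+\dim\T=\dim G^b(w).$$
Therefore $G^0=G^b(w)$.
\end{proof}

For a linear system on $G$, all the fields $\XC_w$ equal the drift. The last assertion of Corollary \ref{constant} is then the main theorem of \cite{DS}, together with its converse. The next result carries that theorem to all quotients, and gives a version that does not refer to a group.

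\begin{corollary}
\label{quotients}
Let the control range be compact and convex.
\begin{itemize}
\item[1.] If a linear system on $G$ has compact central subgroup, then (a)--(d) hold for the induced system on $G/L$, for every closed subgroup $L$ invariant under the drift.
\item[2.] Let $F_0,\ldots,F_m$ be complete smooth vector fields on a connected manifold. Assume that they generate a finite-dimensional Lie algebra that has full rank everywhere and has compact or trivial Levi factors. Then no metric admits two compact chain control sets. Some metric admits one if and only if item 2 of Corollary \ref{constant} holds.
\end{itemize}
\end{corollary}

\begin{proof}
In item 1, $G/N$ is compact by the previous proof. So (H) holds for every $L$, $B$ is compact, and all $\lambda_i$ vanish. Since $\ft\subset\fc$, each $V_i$ is a subquotient of $\fn/\ft$, on which $\DC_0$ has no eigenvalue with zero real part. Corollary \ref{constant} applies.

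In item 2, by Palais' theorem \cite{Palais}, the Lie algebra integrates to a transitive action of a connected Lie group $G$, and $G/R$ is compact. The system is thus affine on a quotient of $G$ satisfying (H), with all $\DC_j=0$. Apply Theorem \ref{main} and Corollary \ref{constant}.
\end{proof}

Recall that a {\it control set} is a maximal set $D$ such that, from each of its points, some forward trajectory stays in $D$ and every point of $D$ is approximately reachable.

\begin{corollary}
\label{controlset}
In the setting of Theorem \ref{main}, assume that (a)--(d) hold and that the Lie algebra generated by $\{F_w:w\in\Omega\}$ has full rank everywhere. Then there is exactly one control set $D$ with nonempty interior, and $E=\overline{D}$.
\end{corollary}

\begin{proof}
The semigroup $S=\{\gamma(t,u):t>0,\ u\in\UC\}$ generates a connected Lie subgroup $G_\Sigma$ of $\hG$, and it has nonempty interior in $G_\Sigma$ \cite{JS}. By the rank condition, $G_\Sigma$ acts transitively on $M$. Call $u$ {\it regular} if it has a period $T>0$ with $\gamma(T,u)\in\inner S$. Since $\inner S$ is an ideal of $S$, the restriction of any control to a compact interval extends to a regular control. So regular controls are dense in $\UC$.

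Let $u$ be regular and $\gamma=\gamma(T,u)$. The set $E(u)$ is a bundle over $B$ with fiber $L'/L$. It is thus connected, and the measures in the proof of Lemma \ref{compactfiber} give it a $\gamma$-invariant probability measure of full support. Hence, for every $\varepsilon>0$, any two points of $E(u)$ are joined by an $\varepsilon$-pseudo-orbit of $\gamma$ in $E(u)$.

Choose a neighborhood $O$ of the identity in $G_\Sigma$ with $O\gamma\subset\inner S$. By transitivity and compactness, sufficiently small jumps in $E(u)$ are realized by elements of $O$. So, for $x\in E(u)$,
$$E(u)\subset D_u:=(\inner S)x\cap(\inner S)^{-1}x.$$
The set $D_u$ is open, and its points are reachable from one another.

Let $u'$ be another regular control, with period $T'$. Let $u''$ equal $u$ for negative times and $u'$ for positive times, and take $z\in E(u'')$. Since $(\UC\times B)^\uparrow$ is compact, as $n\to\infty$ the points $\phi(-nT,z,u'')$ accumulate on $E(u)$, and the points $\phi(nT',z,u'')$ accumulate on $E(u')$. So a trajectory leads from $D_u$ to $D_{u'}$. It follows that all the sets $D_u$ lie in one control set $D$. The projection $(\UC\times B)^\uparrow\to\UC$ is open by Lemma \ref{lift}, so the density of regular controls gives $E\subset\overline D$.

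Let $D'$ be any control set with nonempty interior. Under the rank condition, $\inner D'$ is dense in $D'$ and its points are reachable from one another \cite[Chapter 3]{CK}. These points therefore lie on periodic trajectories, so $\overline{D'}\subset E\subset\overline D$. Hence $D'$ meets $D$, which gives $D'=D$ and $E=\overline D$.
\end{proof}

\begin{remark}
\label{examples}
The following examples show the role of the hypotheses.
\begin{itemize}
\item[1.] {\it Uniqueness can fail when no chain control set is compact.} For $\dot x=ux+1$ on $\R$, with $|u|\leq1$, the half-lines $(-\infty,-1]$ and $[1,\infty)$ consist of equilibria, so each lies in a chain control set for the usual metric. As $\dot x\geq1/2$ on $[-1/2,1/2]$, no controlled $(1/2,1)$-chain leaves $[0,\infty)$. The two chain control sets are therefore different.

\item[2.] {\it Constant controls do not suffice in general.} As in the classical Markus--Yamabe example, let $G=\R^2$, let $\Omega$ be the closed unit disc, and let
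$$\DC_w=\begin{pmatrix}-1+w_1&w_2-1\\ w_2+1&-1-w_1\end{pmatrix}.$$
All eigenvalues have real part $-1$, so all central subgroups are trivial. However, $(\cos t,\sin t)$ solves $\dot X=\DC_{u(t)}X$ for $u(t)=(\cos2t,\sin2t)$. Whatever the $Y_j$ and the metric, there is no compact chain control set.

\item[3.] {\it On a quotient, $G^0$ need not be compact, and the control range matters.} Let $G$ be the connected affine group of the line and $L$ the group of dilations. The system $\dot x=(1+u_1)x+u_2$ is linear on $G/L=\R$, with $G^0=L$. By Corollary \ref{constant}, conditions (a)--(d) hold exactly when $w_1\neq-1$ on $\Omega$.

\item[4.] {\it Hypothesis (H) cannot be omitted.} The system $\dot x=\sin x+u$, with $|u|\leq1/2$, is affine on the circle, viewed as a homogeneous space of $\mathrm{SL}_2(\R)$. It has the two compact chain control sets $[-\pi/6,\pi/6]$ and $[5\pi/6,7\pi/6]$.

\item[5.] {\it Statement (b) does not extend to all metrics.} A linear saddle on $\R^2$ satisfies (C). For the metric inherited from the sphere $\R^2\cup\{\infty\}$, chains can jump from outgoing to incoming orbits near infinity, and the whole plane is a chain control set.
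\end{itemize}
\end{remark}

\begin{thebibliography}{99}
\bibitem{AD} V. Ayala and A. Da Silva, {\it On the structural properties of the bounded control set of a linear control system}. arXiv:2002.00436.
\bibitem{ADF} V. Ayala, A. Da Silva and M. Ferreira, {\it Affine and bilinear systems on Lie groups}. arXiv:1803.02841.
\bibitem{AT} V. Ayala and J. Tirao, {\it Linear control systems on Lie groups and controllability}. Proc. Sympos. Pure Math. 64 (1999), 47--64.
\bibitem{Borel} A. Borel, {\it Linear Algebraic Groups}, 2nd ed. Springer, 1991.
\bibitem{Bou} N. Bourbaki, {\it Lie Groups and Lie Algebras, Chapters 1--3}. Springer, 1989.
\bibitem{CK} F. Colonius and W. Kliemann, {\it The Dynamics of Control}. Birkh\"auser, 2000.
\bibitem{CS} F. Colonius and A. J. Santana, {\it Chain recurrence and Selgrade's theorem for affine flows}. arXiv:2305.12758.
\bibitem{CSV} F. Colonius, A. J. Santana and E. C. Viscovini, {\it Chain controllability of linear control systems}. SIAM J. Control Optim. 62 (2024), 2387--2411.
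\bibitem{Conley} C. Conley, {\it Isolated Invariant Sets and the Morse Index}. CBMS Regional Conf. Ser. in Math. 38, Amer. Math. Soc., 1978.
\bibitem{DS} A. Da Silva, {\it The chain control set of a linear control system}. arXiv:2306.12936.
\bibitem{DP} A. Da Silva and J. E. Pariapaza Mamani, {\it The chain recurrent set of flow of automorphisms on a decomposable Lie group}. arXiv:2501.03177.
\bibitem{FG} D. Fried and W. Goldman, {\it Three-dimensional affine crystallographic groups}. Adv. Math. 47 (1983), 1--49.
\bibitem{Jouan} P. Jouan, {\it Equivalence of control systems with linear systems on Lie groups and homogeneous spaces}. ESAIM Control Optim. Calc. Var. 16 (2010), 956--973.
\bibitem{JS} V. Jurdjevic and H. J. Sussmann, {\it Control systems on Lie groups}. J. Differential Equations 12 (1972), 313--329.
\bibitem{Kawan} C. Kawan, {\it On the structure of uniformly hyperbolic chain control sets}. Systems Control Lett. 90 (2016), 71--75.
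\bibitem{Markus} L. Markus, {\it Controllability of multi-trajectories on Lie groups}. Lecture Notes in Math. 898, Springer, 1981, 250--265.
\bibitem{Palais} R. S. Palais, {\it A global formulation of the Lie theory of transformation groups}. Mem. Amer. Math. Soc. 22 (1957).
\bibitem{Rag} M. S. Raghunathan, {\it Discrete Subgroups of Lie Groups}. Springer, 1972.
\bibitem{SZ} D. Salamon and E. Zehnder, {\it Flows on vector bundles and hyperbolic sets}. Trans. Amer. Math. Soc. 306 (1988), 623--649.
\bibitem{Sel} J. F. Selgrade, {\it Isolated invariant sets for flows on vector bundles}. Trans. Amer. Math. Soc. 203 (1975), 359--390; erratum, 221 (1976), 249.
\bibitem{Tits} J. Tits, {\it Free subgroups in linear groups}. J. Algebra 20 (1972), 250--270.
\bibitem{Witte} D. Witte, {\it Superrigidity of lattices in solvable Lie groups}. Invent. Math. 122 (1995), 147--193.
\end{thebibliography}

\end{document}
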